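# THE LARGEST POLYNOMIAL ORDER OF A SHIFT INVARIANT OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary lattice in $\mathbb R^d$ we find the asymptotics, as $C\to\infty$ with $q$ fixed, of the largest polynomial order of a shift invariant operator whose generators are bounded by $Cq^{|x|}$, where $|x|$ is the Euclidean norm. We also find, to leading order, the smallest ball supporting generators of high order, and the least degree of a polynomial vanishing at the lattice points of a large ball. All three leading terms depend on the lattice only through the length of its shortest dual vector.

2020 *Mathematics Subject Classification*: 41A35, 41A63, 41A17, 52C07, 14C20.

*Key words and phrases*: shift invariant operators, polynomial order, exponential decay, theta series, lattice width, Seshadri constant.

**1. Bounds for the polynomial order.** Let $L\subset\mathbb R^d$ be a lattice of covolume $|L|$, let $0<q<1$, and let $F,G$ be real measurable functions with

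$$|F(x)|\le Cq^{|x|},\qquad |G(x)|\le Cq^{|x|}\qquad(x\in\mathbb R^d).\tag{1}$$

Throughout, $|x|$ is the Euclidean norm. The *shift invariant operator*

$$Qf(x)=\sum_{\alpha\in L}G(x-\alpha)\int_{\mathbb R^d}F(y-\alpha)f(y)\,dy\tag{2}$$

has *polynomial order* $\varrho$ if $Qp=p$ a.e. for every polynomial $p$ of degree less than $\varrho$.

For $L=\mathbb Z^d$, Dziedziul [Dz] computed the AMISE of the density estimator associated with (2), assuming (1) and that the maximal order is $\varrho$. The resulting rate for a sample of size $N$ is $N^{-2\varrho/(2\varrho+d)}$. No relation between $C$, $q$ and $\varrho$ is considered there, and we ask how large an order (1) permits. Other lattices correspond to bandwidth matrices. The nearest known results are the following:

• for $d=1$ and $L=\mathbb Z$, the shortest support of a generator of order $\varrho$ has length $\varrho$ (see [SF], [BTU]);

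• box splines give compactly supported generators in several variables (see [BHR]); for instance, the tensor product B-spline of order $\varrho$ needs a ball of radius $\sqrt d\,\varrho/2$;

• orthonormal wavelets cannot be exponentially localized in both space and frequency [Ba], but their uncertainty constants can stay bounded as the smoothness grows [Le].

We know of no earlier answer to our question, even for $d=1$.

Let $C_L(\varrho,q)$ be the infimum of the constants $C$ in (1) over all operators (2) of order $\varrho$. Let $L^*=\{v: v\cdot\alpha\in\mathbb Z\text{ for all }\alpha\in L\}$ and

$$\ell=\min_{v\in L^*\setminus\{0\}}|v|,\qquad \lambda(q)=\frac{\sum_{k\in\mathbb Z}q^{2k^2}}{\sum_{k\in\mathbb Z}q^{2(k+1/2)^2}}.\tag{3}$$

Theorems 1.1 and 1.4 below show that for every $d$, $L$ and $q$,

$$\lim_{\varrho\to\infty}C_L(\varrho,q)^{2/\varrho}=\lambda(q^{1/\ell})>1.\tag{4}$$

Thus the largest order compatible with (1) is asymptotic to $2\log C/\log\lambda(q^{1/\ell})$ as $C\to\infty$. For $L=\mathbb Z^d$ and $q=1/e$ this is about $69.5\log C$, whatever the dimension. Theorem 1.3 answers the corresponding question for generators supported in a ball.

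Replace $L,F,G$ by $\ell L$, $\ell^{-d}F(\cdot/\ell)$, $G(\cdot/\ell)$. This preserves the order, turns $q$ into $q^{1/\ell}$, and changes $C$ by a bounded factor. So *in all proofs we assume $\ell=1$*, and we fix $v\in L^*$ with $|v|=1$. We write

$$q=e^{-a},\qquad \lambda=\lambda_a=\lambda(e^{-a}),\qquad \hat f(\xi)=\int f(x)e^{-i\xi\cdot x}\,dx.$$

Unless stated otherwise, $c$ denotes positive constants depending only on $L$ and $q$. We call $G$ *reproducing of order* $\varrho$ if

$$\sum_{y\in x+L}G(y)p(y)=p(0)\qquad(x\in\mathbb R^d,\ \deg p<\varrho).\tag{5}$$

If also $\int Fp=p(0)$ for $\deg p<\varrho$, then $Qp(x)=\sum_\alpha p(\alpha)G(x-\alpha)=p(x)$, so $Q$ has order $\varrho$.

We begin with the lower bound and the cubic lattice. The Blaschke product in the proof is an elliptic sine, a standard tool in optimal recovery of analytic functions (see [O]). The passage from $\mathbb Z$ to $\mathbb Z^d$ is Smolyak's construction [Sm].

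**THEOREM 1.1.** *For every lattice $L$, every $0<q<1$ and all $\varrho\ge1$,*

$$C_L(\varrho,q)^2\ge c^{-1}\varrho^{-2d-1}\lambda(q^{1/\ell})^{\varrho}.$$

*If $L=\mathbb Z^d$, then also $C_L(\varrho,q)^2\le c\varrho^{3d}\lambda(q)^\varrho$.*

*Proof.* Let $\Sigma_a=\{z\in\mathbb C:|\operatorname{Im}z|\le a\}$ and $\tau(z)=\tanh(\pi z/4a)$. We have

$$|\tau(x+iy)|^2=\frac{\cosh(\pi x/2a)-\cos(\pi y/2a)}{\cosh(\pi x/2a)+\cos(\pi y/2a)}.$$

Hence $|\tau|=1$ on $\partial\Sigma_a$, and in $\Sigma_a$,

$$|\tau(x)|\le|\tau(x+iy)|\le1,\qquad |1-\tau(x+iy)^2|\le4e^{-\pi|x|/2a}.\tag{6}$$

The Blaschke product of the strip with simple zeros at $2\pi\mathbb Z$ is

$$B(z)=\tau(z)\prod_{k\ge1}\tau(2\pi k-z)\,\tau(2\pi k+z).$$

It is odd and holomorphic for $|\operatorname{Im}z|<2a$, and $B(z+2\pi)=-B(z)$. On $(0,2\pi)$ the function $\log B$ is concave and symmetric about $\pi$. Put $s=e^{-\pi^2/2a}$. Jacobi's triple product and Poisson summation give

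$$\max_{\mathbb R}|B|=B(\pi)=\prod_{k\ge1}\Big(\frac{1-s^{2k-1}}{1+s^{2k-1}}\Big)^2=\frac{\sum_{k\in\mathbb Z}(-1)^ks^{k^2}}{\sum_{k\in\mathbb Z}s^{k^2}}=\frac1{\lambda_a}.\tag{7}$$

In particular $\lambda_a>1$, and $\lambda_a$ is a smooth, strictly increasing function of $a$.

*The lower bound.* Let $Q$ have order $\varrho$, and put $f_z(y)=e^{iz\,v\cdot y}$. Differentiating in $z$ at $0$, we see that for a.e. $x$,

$$\frac{Qf_z(x)}{f_z(x)}=\hat F(-zv)\sum_{\alpha\in L}e^{-iz\,v\cdot(x-\alpha)}G(x-\alpha)=1+O(z^\varrho).$$

Multiply by $e^{-2\pi ik\,v\cdot x}$, $k\in\mathbb Z$, and average over a period cell. This gives

$$|L|^{-1}\hat F(-zv)\,\hat G((z+2\pi k)v)=\delta_{k0}+O(z^\varrho).$$

The case $k=0$ shows that $\hat F(0)\ne0$. Hence $H(z)=|L|^{-1}\hat F(-zv)\hat G(zv)$ satisfies

$$H(z)=\delta_{k0}+O((z-2\pi k)^\varrho)\quad\text{as }z\to2\pi k,\ k\in\mathbb Z.\tag{8}$$

So $H'$ vanishes to order at least $\varrho-1$ at every point of $2\pi\mathbb Z$, including $0$.

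Let $b=a-a/(2\varrho)$. By (1), $|H'|\le cC^2\varrho^{2d+1}$ in $\Sigma_b$. Dividing $H'$ by the $(\varrho-1)$st power of the Blaschke product of $\Sigma_b$ does not increase its supremum. Therefore, by (7),

$$1=\Big|\int_0^{2\pi}H'(t)\,dt\Big|\le cC^2\varrho^{2d+1}\lambda_b^{1-\varrho}\le cC^2\varrho^{2d+1}\lambda_a^{-\varrho}.$$

*The choice of $F$.* Define $F$ by $\hat F(z)=\prod_{j=1}^d(1-\tau(z_j)^{2\varrho})$. Then $F$ is real and $\int Fp=p(0)$ for $\deg p<\varrho$. By (6), $|1-\tau(z)^{2\varrho}|\le4\varrho e^{-\pi|\operatorname{Re}z|/2a}$ in $\Sigma_a$. Shifting the contours in the inversion formula gives $|F(x)|\le c\varrho^dq^{|x|}$. The pairs $(F,G)$ and $(tF,G/t)$ define the same operator. So for every lattice, if some $G$ is reproducing of order $\varrho$ and $|G(x)|\le Mq^{|x|}$, then

$$C_L(\varrho,q)^2\le c\varrho^dM.\tag{9}$$

*The choice of $G$ for $L=\mathbb Z^d$.* Let $\Gamma$ be the positively oriented boundary of the rectangle $|\operatorname{Re}t|\le\pi$, $|\operatorname{Im}t|\le a$. By (6) and (7), $|B|\ge1/\lambda$ on $\Gamma$. Set $H_0=0$ and, for $n\ge1$,

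$$H_n(z)=\frac1{2\pi i}\int_\Gamma\frac{B(z)^n-B(t)^n}{B(t)^n(z-t)}\,e^{-(z-t)^2}\,dt.$$

This function is holomorphic near $\Sigma_a$. Off $\Gamma$ it equals the indicator of the rectangle plus $B^n$ times a holomorphic function. So it satisfies (8) with $n$ in place of $\varrho$. Since $|B|\le1$ and $B'$ is bounded in $\Sigma_a$, we have $|B(z)^n-B(t)^n|\le cn|z-t|$ there. Hence

$$|H_n(z)|\le cn\lambda^ne^{-(\operatorname{Re}z)^2/2}\qquad(z\in\Sigma_a).$$

Now let

$$\hat G(z)=\sum_{\nu_1+\dots+\nu_d<\varrho}\ \prod_{j=1}^d\big(H_{\nu_j+1}(z_j)-H_{\nu_j}(z_j)\big),\qquad \nu_j\ge0.$$

The same sum over all $\nu\in\{0,\dots,\varrho-1\}^d$ equals $\prod_jH_\varrho(z_j)$. Each omitted term vanishes to order at least $\varrho$ on $2\pi\mathbb Z^d$, because $H_{n+1}-H_n$ vanishes to order at least $n$ on $2\pi\mathbb Z$. Thus $\hat G(z)=\delta_{k0}+O(|z-2\pi k|^\varrho)$ for $k\in\mathbb Z^d$. Shifting contours gives

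$$|G(x)|\le c\varrho^{2d}\lambda^\varrho q^{|x|},\tag{10}$$

where $c$ is locally bounded as a function of $a$. Poisson summation gives (5), which remains true for $\operatorname{Re}G$. Now apply (9). ∎

The last construction uses the product structure of $\mathbb Z^d$. For a general lattice we turn polynomials into band-limited functions. Let $S$ be a set of $n$ positive half-integers, that is, elements of $\{1/2,3/2,\dots\}$, and put

$$R=\max S,\qquad P(t)=\prod_{k\in S}\Big(1-\frac{t^2}{k^2}\Big),\qquad T(t)=\frac{\cos\pi t}{P(t)}.\tag{11}$$

Then $T$ is even and entire, and $T(0)=1$. When $S$ consists of the first $n$ half-integers, $T$ is a tail of the product for the cosine. Radial multipliers of that kind were used by Glazyrin, Karasev and Polyanskii [GKP] to find points far from the zero set of a polynomial. We combine them with the lattice sampling theorem of Petersen and Middleton [PM] and with moving least squares [LS]. Write

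$$\omega(t)=t^{1/3}(\log t)^{2/3}.$$

**THEOREM 1.2.** *Let $\ell=1$ and $A\ge1$. There are $\kappa,c,n_0$, depending only on $L$ and $A$, with the following property. Suppose $n\ge n_0$, $m=\lceil\kappa\omega(n)\rceil$ and $R\le An$. Then for all $x\in\mathbb R^d$ and all polynomials $p$ with $\deg p<2n-m$,*

$$\sup_{y\in\mathbb R^d}|p(y)T(|y|)|^2\le c\sum_{y\in x+L,\ |y|\le R+m}|p(y)T(|y|)|^2.\tag{12}$$

*Moreover, there is a real $G\in C^\infty$, reproducing of order $2n-m$, such that $G(y)=0$ for $|y|\ge R+m+1$ and $|G(y)|\le c|T(|y|)|$.*

*Proof.* Put $f(y)=p(y)T(|y|)$. Once $\kappa$ is chosen, we take $n_0$ so large that $d\le m\le n-1/2\le R$.

We first show that $f$ is small outside the ball. Let $\theta$ be a unit vector and let $u$ be the Chebyshev polynomial of degree $m$ for $[-R,R]$, so that $|u|\le1$ on that interval. The polynomial $u(t)p(t\theta)$ has degree less than $2n$. Write Lagrange's formula for it at the nodes $\pm S$ and multiply by $T(t)$. The result is

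$$u(t)f(t\theta)=\sum_{k\in\pm S}u(k)f(k\theta)\,\frac{\sin\pi(t-k)}{\pi(t-k)}.$$

If $t\ge R+m$, then $1-R^2/t^2\ge m/(2R)$. Since $1+s\ge2^s$ on $[0,1]$,

$$u(t)\ge\frac12\Big(\frac tR\Big)^m\Big(1+\sqrt{1-R^2/t^2}\Big)^m\ge\frac12\Big(\frac tR\Big)^m2^{m\sqrt{m/(2R)}}.$$

Here $m\sqrt{m/(2R)}\ge\kappa^{3/2}(2A)^{-1/2}\log n$. Choose $\kappa$ so that this is at least $(d+2)\log_2n$. It follows that $f$ is bounded and

$$|f(y)|\le4n^{-d-1}(R/|y|)^m\|f\|_\infty\qquad(|y|\ge R+m).$$

Consequently, uniformly in $x$,

$$\sum_{y\in x+L,\ |y|>R+m}|f(y)|^2\le cn^{-2d-2}R^d\|f\|_\infty^2\le cn^{-d-2}\|f\|^2_\infty.\tag{13}$$

Next, $f$ is the restriction to $\mathbb R^d$ of the entire function $p(z)T(\sqrt{z\cdot z})$, where $z\cdot z=\sum z_j^2$. We have

$$2(\operatorname{Im}\sqrt{z\cdot z})^2=|z\cdot z|-\operatorname{Re}(z\cdot z)\le2|\operatorname{Im}z|^2,$$

and $T(t)e^{-\pi|\operatorname{Im}t|}$ is bounded on $\mathbb C$. By the Paley–Wiener–Schwartz theorem, $\hat f$ is supported in $|\xi|\le\pi$. Since $f\in L^2$, the Fourier transform of $|f|^2$ is continuous and vanishes for $|\xi|\ge2\pi$. As $\ell=1$, it vanishes on $2\pi L^*\setminus\{0\}$. The Schwarz inequality in the inversion formula and Poisson summation now give

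$$\|f\|_\infty^2\le c\int|f|^2=c|L|\sum_{y\in x+L}|f(y)|^2.$$

For large $n$ the part (13) of this sum is absorbed by the left side. This proves (12).

Let $0\le\chi\le1$ be a smooth function equal to $1$ for $|y|\le R+m$ and to $0$ for $|y|\ge R+m+1$. Put $W(y)=\chi(y)T(|y|)^2$. On real polynomials of degree less than $2n-m$ define

$$\langle p_1,p_2\rangle_x=\sum_{y\in x+L}p_1(y)p_2(y)W(y).$$

By (12) this is a scalar product, and $p(0)^2\le c\langle p,p\rangle_x$. Hence there is a unique polynomial $k_x$ in this space with $p(0)=\langle p,k_x\rangle_x$ for all $p$, and $\langle k_x,k_x\rangle_x\le c$.

The Gram matrix is smooth and $L$-periodic in $x$, and therefore so is $k_x$. The function $G(y)=k_y(y)W(y)$ is thus smooth and satisfies (5). Finally,

$$G(y)^2\le\langle k_y,k_y\rangle_y\,W(y)\le cT(|y|)^2.\qquad∎$$

Let $r_L(\varrho)$ be the infimum of those $r$ for which some operator (2) of order $\varrho$ has $G(x)=0$ for $|x|>r$.

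The least degree of a polynomial vanishing at the lattice points of a convex set has been studied in connection with toric varieties (see [Gu], [AI]). For a ball of radius $r$, the theorem of [GKP] gives the lower bound $r/\mu-1$, where $\mu$ is the covering radius of $L$. For $d\ge2$ we have $1/\mu<2\ell$. The next theorem shows that $2\ell$ is the true constant.

**THEOREM 1.3.** *Let $L$ be any lattice, and let $c$ depend only on $L$. For $\varrho\ge2$,*

$$\frac{\varrho}{2\ell}\le r_L(\varrho)\le\frac{\varrho}{2\ell}+c\,\omega(\varrho).\tag{14}$$

*The upper bound is achieved with $F=G\in C^\infty$ and $|G|\le c$.*

*For any closed Euclidean ball of radius $r\ge2$, the least degree $D$ of a nonzero polynomial vanishing at all points of $L$ in the ball satisfies*

$$2\ell r-c\,\omega(r)\le D\le2\ell r+1.\tag{15}$$

*Proof.* Apply Theorem 1.2 with $A=1$ and $S=\{1/2,\dots,n-1/2\}$. For this set $|T|\le1$ on $\mathbb R$. Indeed, for $|t|\le n+1/2$ all factors of the product for $T$ lie in $[0,1]$. For larger $|t|$ we have $|P(t)|\ge(2n)!/n!^2\ge1$.

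Take the least $n\ge n_0$ with $2n-m\ge\varrho$. Then

$$R+m+1\le\varrho/2+c\,\omega(\varrho).$$

Let $G_0$ be the reproducing function given by Theorem 1.2. Integrating (5) over a period cell gives $\int G_0p=|L|p(0)$ for $\deg p<\varrho$. So $F=G=|L|^{-1/2}G_0$ defines an operator of order $\varrho$. This proves the upper bound in (14).

The lower bound is the one-dimensional argument applied in the direction $v$. Let $Q$ have order $\varrho$, with $G(x)=0$ for $|x|>r$, where $r<\varrho/2$. Put $\tilde p(x)=\int F(y)p(x+y)\,dy$, so that

$$p=\sum_\alpha\tilde p(\alpha)G(\cdot-\alpha)\qquad(\deg p<\varrho).$$

The map $p\mapsto\tilde p$ is therefore injective on polynomials of degree less than $\varrho$, and hence bijective. Choose $p$ with $\tilde p(x)=\prod_{j=1}^{\varrho-1}(v\cdot x-j)$.

If $|v\cdot x-\varrho/2|<\varrho/2-r$ and $|x-\alpha|\le r$, then $v\cdot\alpha\in\{1,\dots,\varrho-1\}$, so $\tilde p(\alpha)=0$. Thus $p$ vanishes a.e. on a slab. Hence $p=0$, a contradiction.

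For (15) we may assume that $r$ is large. Take the largest $n$ with $n+m\le r$, and move the centre of the ball to the origin. By (12), a polynomial of degree less than $2n-m$ which vanishes at the lattice points of the ball is zero. So $D\ge2n-m\ge2r-c\,\omega(r)$. On the other hand, those points lie on at most $2r+1$ hyperplanes $v\cdot x=j$, $j\in\mathbb Z$. ∎

We can now complete the proof of (4). We take for $S$ a weighted Fekete set. Such discrete extremal problems are usually studied through a constrained equilibrium measure [Ra]. We do not need that measure, because the one-dimensional estimate (10) already supplies the constant.

**THEOREM 1.4.** *For every lattice $L$, every $0<q<1$ and all $\varrho\ge2$,*

$$C_L(\varrho,q)^2\le\lambda(q^{1/\ell})^\varrho\,e^{c\,\omega(\varrho)}.$$

*Proof.* Let $A$ and $S$ be given by Lemma 1.1 below. Apply Theorem 1.2 with the least $n\ge n_0$ such that $2n-m\ge\varrho$. Then $m\le c\,\omega(\varrho)$ and $2n\le\varrho+c\,\omega(\varrho)$. The resulting $G$ is reproducing of order $\varrho$ and vanishes for $|y|\ge R+m+1$. By (16) it satisfies

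$$|G(y)|\le cn^5\lambda^{2n}q^{-m-1}q^{|y|}\le\lambda^\varrho e^{c\,\omega(\varrho)}q^{|y|}.$$

It remains to use (9). ∎

**LEMMA 1.1.** *Let $0<q<1$ and $\lambda=\lambda(q)$. There are $A$ and $c$, depending only on $q$, such that for every $n\ge2$ some set $S$ of $n$ positive half-integers satisfies $R\le An$ and*

$$|T(t)|\le cn^5\lambda^{2n}q^{\min(t,R)}\qquad(t\ge0).\tag{16}$$

*Proof.* Use (5) and (10) with $d=1$, $L=\mathbb Z$, $x=1/2$, $\varrho=2n$, and with $a+1/n$ in place of $a$. We have $\lambda_{a+1/n}^{2n}\le c\lambda^{2n}$ and $\sum_{j\in\mathbb Z+1/2}e^{-|j|/n}\le cn$. So for $\deg p<2n$,

$$|p(0)|\le\Lambda\sup_{j\in\mathbb Z+1/2}|p(j)|q^{|j|},\qquad\text{where }\Lambda=cn^3\lambda^{2n}.\tag{17}$$

Among all sets of $n$ positive half-integers choose $S$ maximizing

$$\prod_{k\in S}q^k\prod_{j,k\in S,\ j<k}(k^2-j^2).$$

The maximum exists because this product tends to $0$ as $\max S\to\infty$. For $k\in S$ put $P_k(t)=P(t)/(1-t^2/k^2)$. Replacing $k$ by another half-integer cannot increase the product. Hence $|P_k(j)|q^{|j|}\le|P_k(k)|q^k$ for all $j\in\mathbb Z+1/2$. Since $P_k(0)=1$, (17) yields

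$$|P_k(k)|q^k\ge1/\Lambda\qquad(k\in S).\tag{18}$$

Taking $k=R$ we get

$$e^{aR}\le\Lambda\prod_{i=1}^{n-1}\frac{R^2}{(i-1/2)^2}\le\Lambda\Big(\frac{2eR}{n}\Big)^{2n-2}.$$

Therefore $aR/n\le c+2\log(2eR/n)$, which gives $R\le An$.

Let $k\in S$ and $|t-k|\le1/2$. Then

$$\frac{P_k(t)}{P_k(k)}=\prod_{j\in\pm S,\ j\ne\pm k}\Big(1+\frac{t-k}{k-j}\Big).$$

The numbers $k-j$ are distinct nonzero integers, and the factors smaller than $1$ all have $k-j$ of the same sign. So the product is at least

$$\prod_{i=1}^{2n}\Big(1-\frac1{2i}\Big)\ge\frac1{4n}.$$

By (18), $|P_k(t)|q^t\ge1/(cn\Lambda)$. Since $|\cos\pi t|\le\pi|t-k|$, it follows that

$$|T(t)|\le\frac{\pi k}{|P_k(t)|}\le cn^2\Lambda q^t.$$

This proves (16) within distance $1/2$ of $S$.

At $t=k\pm1/2$ we have $|1-t^2/k^2|\ge1/(2k)$, so at these points and their negatives

$$|P(t)|q^{|t|}\ge\frac1{cn^2\Lambda}.\tag{19}$$

All zeros of $P$ are real. Hence $\log|P(t)|-a|t|$ is concave between consecutive zeros, including the two nearest to the origin. So (19) holds at every $t\in[-R,R]$ whose distance from $\pm S$ is at least $1/2$. Finally, $|P|$ increases on $[R+1/2,\infty)$, so $|P(t)|q^R\ge1/(cn^2\Lambda)$ there. As $|T|\le1/|P|$ on $\mathbb R$, (16) follows at all the remaining points. ∎

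**REMARKS.** 1. Among lattices of a given covolume, the leading terms in (4) and (14) are best exactly when $\ell$ is largest, that is, when $L^*$ is a densest lattice packing of balls. This selects the hexagonal lattice for $d=2$ and the body-centred cubic lattice for $d=3$, as in the sampling problem of [PM]. On the hexagonal lattice the three-direction box splines with equal multiplicities need a ball of radius $(2/\sqrt3)\,\varrho/(2\ell)$. By (14) they are not asymptotically optimal.

2. Inequality (15) has a consequence for toric varieties. The lattice width of a convex body $K$ is

$$w(K)=\min_{k\in\mathbb Z^d\setminus\{0\}}\ \max_{x,y\in K}k\cdot(x-y).$$

Let $\Delta$ be a $d$-dimensional lattice polytope. Let $\varepsilon(\Delta)$ be the Seshadri constant of the associated polarized toric variety at the identity of the torus.

By Demailly's criterion [La, Theorem 5.1.17], $\varepsilon(\Delta)=\lim s_j/j$, where $s_j$ is the largest $s$ such that the monomials $z^\alpha$, $\alpha\in j\Delta\cap\mathbb Z^d$, generate $s$-jets at the identity. Applying the operators $p(z\,\partial/\partial z)$ shows that they do so exactly when no nonzero polynomial of degree at most $s$ vanishes on $j\Delta\cap\mathbb Z^d$.

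A linear map taking an ellipsoid $E$ to a unit ball takes $\mathbb Z^d$ to a lattice with $2\ell=w(E)$. So (15) and the obvious covering by parallel hyperplanes give

$$w(E)\le\varepsilon(\Delta)\le w(\Delta)\qquad\text{for every ellipsoid }E\subset\Delta.$$

In particular, John's theorem gives $\varepsilon(\Delta)\ge w(\Delta)/\sqrt d$ for centrally symmetric $\Delta$. Earlier estimates of $\varepsilon(\Delta)$ are in [It], and comparisons with the lattice width up to factors depending on $d$ are in [AI]. The sharp constant for ellipsoids is suggested by a symplectic analogue, the Gromov width of the Lagrangian bidisk [Rm].

3. The ball in (15) cannot be replaced by an arbitrary convex body, with $2\ell r$ replaced by the lattice width. The triangle with vertices $(1,0)$, $(0,1)$, $(-1,-1)$ has lattice width $2$ and area $3/2$. By counting dimensions, some nonzero polynomial of degree $(\sqrt3+o(1))j$ vanishes at all lattice points of its $j$th dilate.

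4. We do not know whether the remainders involving $\omega$ are sharp. Our results bound the polynomial order, and hence the exponent in the AMISE rate of [Dz]. They do not optimize the constants in that formula.
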